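# Quasi-optimal tree tensor network approximation from a single gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming methods for tree tensor networks sketch a tensor from both sides of every edge of the tree. We study the case in which all left and right sketchings are pieces of one Gaussian network. The sketch is then a single gradient of the least-squares loss at a random point. We show that this gradient determines a quasi-optimal approximation of rank $r$ of an arbitrary tensor, with no assumption on its singular values. Let the random network have $N$ cores and bond dimension $m$. For $m\gtrsim N^2r/\epsilon^2$, an explicit Nyström formula attains the error bound of the hierarchical SVD up to a factor $1+\epsilon$. On trees of degree at most three, a recursive variant has quasi-optimality constant $O(N)e^{O(Nr/m)}$ for every $m\gtrsim r+\log N$. We prove that this exponent is optimal for tensor trains, whatever the distribution of the point and whatever the recovery method. The lower bound also covers streaming with Khatri–Rao and tensor-train sketchings.

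## 1. Introduction

Tree tensor networks (TTNs), which include the tensor-train (TT) and hierarchical Tucker formats, are a standard way of compressing tensors of high order. On a tree with $N$ vertices, the hierarchical SVD computes an approximation of rank $r$ whose error is at most $\sqrt{N-1}$ times the best one [11]. It needs repeated access to the tensor.

Sketching removes this need. The generalized Nyström method (GN) approximates a matrix $M$ by $MX(Y^TMX)^\dagger Y^TM$, where $X$ and $Y$ are random dimension reduction matrices (DRMs) [8, 18]. It was extended to tensor trains in [3, 14] and to general trees by Bucci and Verzella [4]. Their tree tensor network Nyström method (TTNN) draws two DRMs for every edge. They also propose two ways of sharing this randomness. The sequential variant of TTNN reuses left DRMs inside later right DRMs, and their Khatri–Rao sketchings use the same factors at all nodes. Their probabilistic analysis covers neither construction.

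We ask what happens when the sharing is complete. Draw one random network $\mathcal G$ of bond dimension $m$ and, at every edge, use its two halves as the left and right DRMs. The TTNN sketches of a tensor $\mathcal T$ are then the partial derivatives of $\langle\mathcal T,\mathcal G\rangle$ with respect to the cores of $\mathcal G$. This leads to the following question.

*Does one gradient of $\|\mathcal G-\mathcal T\|_F^2$ at a random network determine a quasi-optimal approximation of $\mathcal T$, and how large must the network be?*

We obtain the following answers for a fixed success probability. In the first three rows the cores are Gaussian and the output has rank at most $r$.

| Bond dimension | Trees | Quasi-optimality constant | Result |
|---|---|---|---|
| $m\ge r$ | all | exact recovery of rank-$r$ tensors | Proposition 6.4 |
| $m\gtrsim N^2r/\epsilon^2$ | all | $\sqrt{(1+\epsilon)(N-1)}$ | Theorem 6.5 |
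| $m\gtrsim r+\log N$ | degree $\le3$ | $O(N)\,e^{O(Nr/m)}$ | Theorem 6.6 |
| $r\le m\le Nr$ | paths | at least $\Omega(N^{-5/2})\,e^{\Omega(Nr/m)}$ for any method | Theorem 7.2 |

For tensor trains with $r\ge2$, a constant polynomial in $N$ is therefore attainable exactly when $m\gtrsim Nr/\log N$.

For matrices the question reduces to GN, because the two DRMs are independent. Without oversampling, the GN formula is also that of the orthographic retraction [1]. On a larger tree, a core belongs to the left DRMs of some edges and to the right DRMs of others, so the independence used in the error bounds of [4, 14] is lost.

Networks of random cores have been studied as embeddings in [2, 16]. Recent work shows that a bond dimension linear in the order suffices for several tasks, including quasi-optimal randomized rounding [5, 6, 7]. Mahankali, Woodruff and Zhang [17] obtain $(1+\epsilon)$-approximations of larger rank from nested left DRMs and independent right DRMs. To our knowledge, none of these results treats recovery from the gradient at a Gaussian network. Lower bounds are known for particular families, such as Khatri–Rao embeddings [2]. Ours holds for all nested sketchings and all recovery maps.

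Section 2 contains two matrix lemmas, and Section 3 identifies the gradient with a Nyström sketch. Sections 4 and 5 describe the two recovery methods, which are analyzed in Section 6. Section 7 proves the lower bound, and Section 8 lists the remaining questions.

## 2. Randomized matrix low-rank approximation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $[M]_r$ for a truncated SVD of rank at most $r$. The letters $C,c$ denote positive absolute constants.

We use two standard facts. Let $G$ have $m\ge r+2$ columns and independent $\mathcal N(0,1/m)$ entries. Let $Q$ be fixed with at most $r$ orthonormal columns, and let $R$ be fixed with $Q^TR=0$. Then

$$
\mathbb E\|(G^TQ)^\dagger G^TR\|^2\le\frac{r}{m-r-1}\|R\|^2,
\qquad
\mathbb E\big(1-\sigma_{\min}(G^TQ)\big)_+^2\le\frac{6r}{m}. \tag{2.1}
$$

The first follows from [12, Propositions 10.1 and 10.2]. The second follows by integrating the bound $\mathbb P\{\sigma_{\min}(G^TQ)\le1-(\sqrt r+u)/\sqrt m\}\le e^{-u^2/2}$ of [10].

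The next lemma is a form of the projection-cost argument of [9].

**Lemma 2.1.** Let $E=M-[M]_r$ and $\tau=\|E\|$, and let $V$ be an orthonormal basis of the row space of $[M]_r$. Suppose that, for some $0<\alpha<1/2$,

$$
\sigma_{\min}(X^TV)^2\ge1-\alpha,\qquad
\|EXX^TV\|\le\alpha\tau,\qquad
\|E(XX^T-I)E^T\|\le\frac{\alpha\tau^2}{\sqrt r}.
$$

If $\Pi$ projects onto $r$ leading left singular vectors of $MX$, then $\|(I-\Pi)M\|^2\le\frac{1+2\alpha}{1-2\alpha}\tau^2$.

*Proof.* Put $F=(I-\Pi)[M]_r$. The optimality of $\Pi$ gives $\|FX+(I-\Pi)EX\|^2\le\|EX\|^2$, that is,

$$
\|FX\|^2\le\|\Pi EX\|^2-2\langle FV,EXX^TV\rangle .
$$

By the hypotheses, $(1-\alpha)\|F\|^2\le\|\Pi E\|^2+\alpha\tau^2+2\alpha\tau\|F\|$. Hence $(1-2\alpha)\|F\|^2\le\|\Pi E\|^2+2\alpha\tau^2$. Since $EV=0$, we have $\|(I-\Pi)M\|^2=\|F\|^2+\tau^2-\|\Pi E\|^2$. The claim follows from $\|\Pi E\|\le\tau$. ∎

We also need GN with inexact sketches. In the usual formula, errors in $MX$ and $Y^TM$ are multiplied together and divided by a small singular value. A norm constraint removes this term. Given approximations $A,B,\Omega$ of $MX$, $Y^TM$, $Y^TMX$, and a number $\kappa\ge1$, let

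$$
\widehat L\in\arg\min\big\{\|L[\Omega]_r-A\|:\ \|L\|_2\le\kappa\big\}. \tag{2.2}
$$

Replacing $\widehat L$ by $AA^\dagger\widehat L[\Omega]_r[\Omega]_r^\dagger$ gives another minimizer. We may therefore take $\widehat L=A\Gamma$ with $\operatorname{rank}\Gamma\le r$. The matrix $\Gamma$ is found from a convex problem that involves only $A^TA$ and $\Omega$.

**Lemma 2.2.** Let $\operatorname{rank}M\le r$. Suppose that $\|Y^Tu\|\ge\|u\|/\kappa$ on the column space of $M$ and $\|X^Tw\|\ge\|w\|/\kappa$ on its row space. Then, for arbitrary $A,B,\Omega$,

$$
\|\widehat LB-M\|\le\kappa\|A-MX\|+\kappa\|B-Y^TM\|+6\kappa^2\|\Omega-Y^TMX\|.
$$

*Proof.* By hypothesis there are $L_0,R_0$ of spectral norm at most $\kappa$ with $L_0Y^TM=M=MXR_0$. Put $\Omega_0=Y^TMX$ and $\omega=\|\Omega-\Omega_0\|$. Since $\operatorname{rank}\Omega_0\le r$, we have $\|[\Omega]_r-\Omega_0\|\le2\omega$.

The matrix $\widehat L[\Omega]_r$ is the projection of $A$ onto a closed convex set that contains $L_0[\Omega]_r$. Such a projection is nonexpansive, and $L_0\Omega_0=MX$. Therefore

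$$
\|(\widehat L-L_0)[\Omega]_r\|\le\|A-L_0[\Omega]_r\|\le\|A-MX\|+2\kappa\omega .
$$

It follows that $\|(\widehat L-L_0)\Omega_0\|\le\|A-MX\|+6\kappa\omega$. To conclude, use the identity

$$
\widehat LB-M=\widehat L(B-Y^TM)+(\widehat L-L_0)\Omega_0R_0 .\qquad∎
$$

## 3. Tree tensor networks and their gradients

Fix a tree with vertex set $\mathcal V$, where $|\mathcal V|=N\ge2$. Each vertex $v$ carries a mode of size $n_v\ge1$, and we consider real tensors with these modes. A vertex with $n_v=1$ plays the role of a transfer tensor. Thus a tensor train of order $d$ has $N=d$, and a binary hierarchical format has $N=2d-1$.

An edge $e$ splits the modes into two groups and defines a matricization $\mathcal T^e$. We say that $\mathcal T$ has *TTN rank at most $r$* if every $\mathcal T^e$ has rank at most $r$. This set of tensors is closed, and $\operatorname{opt}_r(\mathcal T)$ denotes the distance from $\mathcal T$ to it.

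**Definition 3.1 (Gaussian network).** A network of bond dimension $m$ has at each vertex $v$ a core $\mathcal G_v$, with one mode of size $n_v$ and one mode of size $m$ for each incident edge. Contracting all edges gives a tensor $\mathcal G$. The network is *Gaussian* if all core entries are independent $\mathcal N(0,1/m)$ variables.

**Definition 3.2 (partial contraction).** For a connected set $J\subseteq\mathcal V$, let $\mathcal T_J$ be the contraction of $\mathcal T$ with all cores outside $J$. It has the modes of the vertices of $J$ and one mode of size $m$ for each edge leaving $J$. Let $\Omega_e(\mathcal T)\in\mathbb R^{m\times m}$ be the contraction of $\mathcal T$ with all cores, with the edge $e$ cut open.

In particular, $\mathcal T_{\mathcal V}=\mathcal T$ and

$$
\Psi_v:=\mathcal T_{\{v\}}=\frac{\partial\langle\mathcal T,\mathcal G\rangle}{\partial\mathcal G_v}.
$$

We call $(\Psi_v)_{v\in\mathcal V}$ *the gradient*. Given the cores, it is equivalent to the gradient of $\|\mathcal G-\mathcal T\|^2$. It is also equivalent to the orthogonal projection of $\mathcal T$ onto the range of the differential of the parametrization, which at a regular point is the tangent space. It is linear in $\mathcal T$, so it can be accumulated over a stream. Contracting $\Psi_v$ with $\mathcal G_v$ gives $\Omega_e=\Omega_e(\mathcal T)$ for each edge $e$ at $v$.

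Both of our methods rest on the following observation.

**Lemma 3.3.** Suppose that the edge $e$ splits a connected set $J$ into $J_1$ and $J_2$. Let $M$ be the corresponding matricization of $\mathcal T_J$. Let $Y$ and $X$ be the contractions of the cores in $J_1$ and in $J_2$, with $e$ as column index. Then

$$
\mathcal T_{J_1}=MX,\qquad \mathcal T_{J_2}=Y^TM,\qquad \Omega_e=Y^TMX,
$$

and $\operatorname{rank}M\le\operatorname{rank}\mathcal T^e$. For a Gaussian network, $M$, $X$ and $Y$ are independent.

*Proof.* The identities follow from Definition 3.2. Each component of $\mathcal V\setminus J$ lies on one side of $e$, so $M$ is obtained from $\mathcal T^e$ by a left and a right multiplication. The matrices $M,Y,X$ involve the disjoint sets of cores $\mathcal V\setminus J$, $J_1$, $J_2$. ∎

## 4. Direct recovery from the gradient

Choose a root and number the vertices $1,\dots,N$ so that each precedes its parent. For $j<N$, let $e_j$ join $j$ to its parent. Regard $\mathcal G_j$ and $\Psi_j$ as matrices $G_j$ and $\Psi_j$ with column index $e_j$.

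> **Algorithm 1 (direct recovery).**
> 1. For each $j<N$, let $Q_j$ consist of $r$ leading left singular vectors of $\Psi_j$. If $\Psi_j$ has fewer than $r$ rows, take all of them.
> 2. Set $B_j=Q_j(G_j^TQ_j)^\dagger$.
> 3. Return the network $\widehat{\mathcal T}$ with cores $B_1,\dots,B_{N-1},\Psi_N$.

Ties in step 1 are broken by a fixed rule that depends only on $\Psi_j$. Since $\operatorname{rank}B_j\le r$, the output has TTN rank at most $r$. All cores can be computed in parallel.

Apart from the truncation, this is the recovery phase of TTNN. Truncating a sketch and then applying the next left core to it is the procedure of Hur et al. [13]. Our contribution here is the analysis when left and right sketchings share their cores.

## 5. Recursive recovery from the gradient

The norm of $B_j$ is about $1+\sqrt{r/m}$, and our analysis of Algorithm 1 multiplies $N$ such factors. This is why it needs $m\gtrsim N^2r$. A subnetwork with $s$ cores, however, distorts a fixed subspace of dimension $r$ by only about $\sqrt{sr/m}$. We exploit this by joining subnetworks in a balanced order. Savostyanov [19] used such an order in the analysis of cross interpolation. Here the constraint in (2.2) makes the losses at the different levels summable.

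Assume that all degrees are at most three. Every connected set of $s\ge2$ vertices then has an edge that splits it into parts of size at most $3s/4$. Indeed, the largest branch at a centroid has between $(s-1)/3$ and $s/2$ vertices. Fix numbers $\kappa_0,\kappa_1,\ldots\ge1$, to be chosen in Theorem 6.6.

> **Algorithm 2 (recursive recovery).** Return $\widehat{\mathcal T}=\mathrm{Rec}(\mathcal V,0)$, where $\mathrm{Rec}(J,\ell)$ is defined as follows.
> 1. If $J=\{v\}$, return $\Psi_v$.
> 2. Choose, by a fixed rule, an edge $e$ that splits $J$ into $J_1,J_2$ with $|J_1|,|J_2|\le3|J|/4$.
> 3. Let $A=\mathrm{Rec}(J_1,\ell+1)$ with column index $e$, and $B=\mathrm{Rec}(J_2,\ell+1)$ with row index $e$.
> 4. Solve (2.2) with $\Omega=\Omega_e$ and $\kappa=\kappa_\ell$, obtaining $\widehat L=A\Gamma_e$. Return $A\Gamma_eB$.

All tensors are kept as networks, and $A^TA$ is computed by contraction along the tree. The output has $\Psi_v$ at each vertex and a matrix $\Gamma_e$ of rank at most $r$ on each edge, so its TTN rank is at most $r$. When the constraint is inactive, one may take $\Gamma_e=[\Omega_e]_r^\dagger$.

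## 6. Error analysis

We first give deterministic bounds for the two algorithms and then apply them to Gaussian networks. Exact arithmetic, and exact solution of (2.2), are assumed throughout.

### 6.1. Deterministic analysis

For Algorithm 1, put $J_j=\{j,\dots,N\}$. The edge $e_j$ splits $J_j$ into $\{j\}$ and $J_{j+1}$. With $M_j$ and $X_j$ as in Lemma 3.3,

$$
\Psi_j=M_jX_j,\qquad \mathcal T_{J_{j+1}}=G_j^TM_j .
$$

Let $R_j=(I-Q_jQ_j^T)M_j$. Let $\widehat{\mathcal T}_j$ be the contraction of the output cores in $J_j$, and put $\Delta_j=\|\widehat{\mathcal T}_j-\mathcal T_{J_j}\|$. Then $\Delta_N=0$ and $\Delta_1=\|\widehat{\mathcal T}-\mathcal T\|$.

**Lemma 6.1.** If $G_j^TQ_j$ has full column rank, then

$$
\Delta_j^2\le\|R_j\|^2+\big(\|B_j\|_2\,\Delta_{j+1}+\|B_jG_j^TR_j\|\big)^2 .
$$

*Proof.* We have $B_jG_j^TQ_j=Q_j$ and $\widehat{\mathcal T}_j=B_j\widehat{\mathcal T}_{j+1}$. Thus

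$$
\widehat{\mathcal T}_j-M_j=B_j(\widehat{\mathcal T}_{j+1}-G_j^TM_j)+B_jG_j^TR_j-R_j .
$$

The columns of the first two terms lie in the range of $Q_j$, and those of $R_j$ are orthogonal to it. ∎

**Lemma 6.2.** Write $\mathcal T=\mathcal S+\mathcal E$, where $\mathcal S$ has TTN rank at most $r$. Suppose that at every split of Algorithm 2, the matricization of $\mathcal S_J$ and the matrices $X,Y$ of Lemma 3.3 satisfy the hypothesis of Lemma 2.2 with $\kappa=\kappa_\ell$. Then

$$
\|\widehat{\mathcal T}-\mathcal S\|\le\Big(\prod_\ell\kappa_\ell^2\Big)\Big(\sum_v\|\mathcal E_{\{v\}}\|+6\sum_e\|\Omega_e(\mathcal E)\|\Big).
$$

*Proof.* Let $\Delta(J)=\|\mathrm{Rec}(J,\ell)-\mathcal S_J\|$. Then $\Delta(\{v\})=\|\mathcal E_{\{v\}}\|$. Lemma 3.3 applied to $\mathcal S$, together with Lemma 2.2, gives

$$
\Delta(J)\le\kappa_\ell^2\big(\Delta(J_1)+\Delta(J_2)+6\|\Omega_e(\mathcal E)\|\big).
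$$

Every edge is used in exactly one split, so the claim follows by induction. ∎

### 6.2. Gaussian networks as DRMs

Call $\Phi=\Phi_s\cdots\Phi_1$ a *chain of length $s$* if, up to reordering modes, each $\Phi_i$ has the form $G^T\otimes I$. Here the matrices $G$ are independent, with $m$ columns and independent $\mathcal N(0,1/m)$ entries. Contracting cores from the leaves inward shows that $X^T$ and $Y^T$ in Lemma 3.3 are chains, of lengths $|J_2|$ and $|J_1|$. The maps $\mathcal E\mapsto\mathcal E_J$ and $\mathcal E\mapsto\Omega_e(\mathcal E)$ are chains of length at most $N$.

Estimates of the following kind are known for small distortion [2, 7, 16]. We include a proof because we also need large distortion.

**Lemma 6.3.** Let $\Phi$ be a chain of length $s$. Then $\mathbb E\,\Phi^T\Phi=I$, and the following hold.

(a) If $m\ge2s$, then $\mathbb E\|A^T(\Phi^T\Phi-I)B\|^2\le\frac{4s}{m}\|A\|^2\|B\|^2$ for fixed $A,B$.

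(b) Let $Q$ be fixed with at most $r$ orthonormal columns. Let $q\ge r$ be an integer with $m\ge64q$, and let $\nu\ge sq/m$. With probability at least $1-e^{-q}$,

$$
\sigma_{\min}(\Phi Q)\ge e^{-200(\sqrt\nu+\nu)} .
$$

*Proof.* The first statement follows from $\mathbb E\,GG^T=I$. For a unit vector $x$, an SVD of its matricization shows that $\|(G^T\otimes I)x\|^2$ is a convex combination of $\chi_m^2/m$ variables. By Jensen's inequality and successive conditioning, for every positive integer $p$,

$$
\mathbb E\|\Phi x\|^{\pm2p}\le\mu_{\pm p}^s,\qquad \mu_{\pm p}=\mathbb E(\chi_m^2/m)^{\pm p}.
$$

In particular, $\|\Phi x\|^2$ has variance at most $(1+2/m)^s-1\le4s/m$ when $m\ge2s$. By polarization, $\mathbb E(x^T(\Phi^T\Phi-I)y)^2\le4s/m$ for unit vectors $x,y$. Summing over pairs of columns gives (a).

For $p\le m/4$, both $\mu_p=\prod_{i=0}^{p-1}(1+2i/m)$ and $\mu_{-p}=\prod_{i=1}^{p}(1-2i/m)^{-1}$ are at most $e^{4p^2/m}$. Hence

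$$
\mathbb P\{\|\Phi x\|\notin[e^{-t},e^t]\}\le2\exp(4sp^2/m-2pt). \tag{6.1}
$$

To prove (b) we may assume $\nu=sq/m>0$.

If $\nu\le10^{-4}$, take $p=\lceil q/\sqrt\nu\rceil\le2q/\sqrt\nu\le m/4$ and $t=10\sqrt\nu$. Apply (6.1) on a $1/4$-net of the unit sphere of the range of $Q$. The total failure probability is at most $2\cdot9^re^{-4q}\le e^{-q}$. Outside this event,

$$
\|Q^T\Phi^T\Phi Q-I\|_2\le2(e^{2t}-1)\le5t\le\tfrac12,
$$

so $\sigma_{\min}(\Phi Q)\ge e^{-5t}$.

If $\nu>10^{-4}$, take $p=4q$, $t=11\nu+1$, and a net of mesh $e^{-2t}/4$. The failure probability is at most $2(12e^{2t})^r\exp(64q\nu-8qt)\le e^{-q}$. Outside this event $\|\Phi Q\|_2\le2e^t$, and therefore $\sigma_{\min}(\Phi Q)\ge e^{-t}/2\ge e^{-11\nu-2}$. Since $2\le200\sqrt\nu$, (b) follows. ∎

### 6.3. Probabilistic analysis

In this subsection the network is Gaussian and $\mathcal T$ is fixed.

**Proposition 6.4 (exact recovery).** If $m\ge r$ and $\mathcal T$ has TTN rank at most $r$, then Algorithm 1 returns $\mathcal T$ almost surely.

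*Proof.* The map $G^T\otimes I$ is almost surely injective on a fixed subspace of dimension at most $m$, because each new column of $G$ almost surely shrinks a nonzero kernel. The same then holds for chains. Hence $M_jX_j$ has the same range as $M_j$, and $R_j=0$. Since $Q_j$ does not depend on $G_j$, the matrix $G_j^TQ_j$ almost surely has full column rank. Now apply Lemma 6.1. ∎

**Theorem 6.5 (accuracy of direct recovery).** Let $0<\epsilon,\delta<1$ and $m\ge CN^2r/(\delta\epsilon^2)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$
\|\mathcal T-\widehat{\mathcal T}\|^2\le(1+\epsilon)\sum_e\|\mathcal T^e-[\mathcal T^e]_r\|^2\le(1+\epsilon)(N-1)\operatorname{opt}_r(\mathcal T)^2 .
$$

*Proof.* Put $\alpha=\epsilon/20$ and $\tau_j=\|\mathcal T^{e_j}-[\mathcal T^{e_j}]_r\|$. We require the following four events.

1. $\|M_j-[M_j]_r\|^2\le(1+\alpha)\tau_j^2$ for all $j$. Let $\mathcal E$ have matricization $\mathcal T^{e_j}-[\mathcal T^{e_j}]_r$. By Lemma 3.3, the left side is at most $\|\mathcal E_{J_j}\|^2$. By Lemma 6.3(a) and Chebyshev's inequality, the event fails with probability at most $4N^2/(m\alpha^2)$.

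2. Each pair $M_j,X_j$ satisfies the hypotheses of Lemma 2.1. Condition on $M_j$. For the first hypothesis, use Lemma 6.3(b) with $q=r+\lceil\log(4N/\delta)\rceil\le5Nr/\delta$ and $\nu=Nq/m\le5\epsilon^2/C$. For large $C$, its total failure probability is at most $\delta/4$. By Lemma 6.3(a), the other two have total failure probability at most $8N^2r/(m\alpha^2)$.

3. $\|B_jG_j^TR_j\|^2\le(\alpha^2/N)\|R_j\|^2$ for all $j$. Neither $Q_j$ nor $R_j$ depends on $G_j$. By (2.1), this event fails with probability at most $2N^2r/(m\alpha^2)$.

4. $\sum_j(1-\sigma_{\min}(G_j^TQ_j))_+\le\alpha$. By (2.1) and the triangle inequality in $L^2$, this fails with probability at most $6N^2r/(m\alpha^2)$.

For large $C$, all four hold with probability at least $1-\delta$. No independence between different $j$ is needed.

By event 3, Lemma 6.1, and $(x+y)^2\le(1+\alpha/N)x^2+(1+N/\alpha)y^2$,

$$
\Delta_j^2\le(1+2\alpha)\|R_j\|^2+(1+\alpha/N)\|B_j\|_2^2\,\Delta_{j+1}^2 .
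$$

Event 4 gives $\prod_j\max\{1,\|B_j\|_2\}\le(1-\alpha)^{-1}$. Events 1 and 2 bound $\|R_j\|$ through Lemma 2.1. Altogether,

$$
\Delta_1^2\le\frac{e^\alpha(1+\alpha)(1+2\alpha)^2}{(1-\alpha)^2(1-2\alpha)}\sum_j\tau_j^2\le(1+20\alpha)\sum_j\tau_j^2 .
$$

Finally, $\tau_j\le\operatorname{opt}_r(\mathcal T)$ for every $j$. ∎

**Theorem 6.6 (accuracy of recursive recovery).** Suppose that all degrees are at most three. Let $0<\delta<1$, $q=r+\lceil\log(16/\delta)\rceil$, $m\ge64(q+4\log N)$ and $\nu=Nq/m$. Run Algorithm 2 with

$$
\kappa_\ell=e^{200(\sqrt{\nu_\ell}+\nu_\ell)},\qquad \nu_\ell=(1+\ell)(3/4)^\ell\,\nu .
$$

Then, with probability at least $1-\delta$,

$$
\|\mathcal T-\widehat{\mathcal T}\|\le\frac{11N}{\sqrt\delta}\,e^{C(\sqrt\nu+\nu)}\operatorname{opt}_r(\mathcal T).
$$

*Proof.* Let $\mathcal S$ be a best approximation of TTN rank at most $r$, and put $\mathcal E=\mathcal T-\mathcal S$. At depth $\ell$ there are at most $2^\ell$ splits, each of a set of size at most $(3/4)^\ell N$. In particular, $\ell\le4\log N$.

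At each split, $X$ and $Y$ are independent of $\mathcal S_J$. Apply Lemma 6.3(b) to both, with $q+\ell$ and $\nu_\ell$ in place of $q$ and $\nu$. The hypothesis of Lemma 6.2 then fails with probability at most

$$
\sum_{\ell\ge0}2^{\ell+1}e^{-q-\ell}\le8e^{-q}\le\delta/2 .
$$

The series $\sum_\ell\nu_\ell/\nu$ and $\sum_\ell\sqrt{\nu_\ell/\nu}$ converge, so $\prod_\ell\kappa_\ell^2\le e^{C(\sqrt\nu+\nu)}$.

Each of $\|\mathcal E_{\{v\}}\|$ and $\|\Omega_e(\mathcal E)\|$ has second moment $\|\mathcal E\|^2$. The last factor in Lemma 6.2 therefore has $L^2$ norm at most $7N\|\mathcal E\|$, and it exceeds $10N\|\mathcal E\|/\sqrt\delta$ with probability at most $\delta/2$. The triangle inequality completes the proof. ∎

## 7. A lower bound for structured sketchings

We now let the tree be the path $1,\dots,N$ and allow more general sketches.

A *nested sketching of size $m$* consists of real matrices $Y_1,\dots,Y_{N-1}$ and $X_2,\dots,X_N$, each with at most $m$ columns. The rows of $Y_j$ are indexed by modes $1,\dots,j$, and those of $X_j$ by modes $j,\dots,N$. With $Y_0=X_{N+1}=1$, we require

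$$
\operatorname{range}Y_j\subseteq\operatorname{range}(Y_{j-1}\otimes I),\qquad
\operatorname{range}X_j\subseteq\operatorname{range}(I\otimes X_{j+1}).
$$

The sketch of $\mathcal T$ consists of the tensors $(Y_{j-1}\otimes I\otimes X_{j+1})^T\mathcal T$ for $1\le j\le N$.

The gradient at any network of bond dimension $m$ has this form. So do the streaming sketches built from the Khatri–Rao DRMs of [4] and the tensor-train DRMs of [3, 14].

The obstruction is that a complex Gaussian matrix cannot be very close to an isometry, whatever its covariance. For a matrix $H$ with $k$ columns, let $g(H)=\det(H^*H)^{1/(2k)}$ be the geometric mean of its singular values.

**Lemma 7.1.** Let $H\in\mathbb C^{m\times k}$, with $k\le m$, be a complex-linear function of a standard complex Gaussian vector. If $\mathbb E\|H\|^2=k$, then

$$
\mathbb E\,g(H)\le1-\frac{k}{136\,m}.
$$

*Proof.* Let $U(H)$ be a measurably chosen polar factor of $H$ with orthonormal columns, and put

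$$
\beta=\mathbb E\|H-U(H)\|^2=2k-2\,\mathbb E\sum_i\sigma_i(H).
$$

Let $H'$ be an independent copy of $H$, and write $U=U(H)$, $U'=U(H')$. For $\omega\in\{1,\mathrm i\}$, the matrix $(H+\omega H')/\sqrt2$ has the same law as $H$. Let $U''$ be its polar factor and put $K=(U+\omega U')/\sqrt2$. By the triangle inequality in $L^2$,

$$
\mathbb E\|K-U''\|^2\le(1+\sqrt2)^2\beta .
$$

Since $K^*K-I=K^*(K-U'')+(K-U'')^*U''$ and $\|K\|_2\le\sqrt2$, we obtain $\mathbb E\|K^*K-I\|^2\le(1+\sqrt2)^4\beta\le34\beta$.

The matrix $K^*K-I$ is the Hermitian part of $\omega U^*U'$. Adding the bounds for the two values of $\omega$ gives

$$
68\beta\ge\mathbb E\|U^*U'\|^2=\operatorname{tr}\big[(\mathbb E\,UU^*)^2\big]\ge k^2/m .
$$

By the arithmetic–geometric mean inequality, $\mathbb E\,g(H)\le1-\beta/(2k)$. ∎

**Theorem 7.2 (lower bound).** Let $N\ge4$ and $2\le r\le m\le Nr$. Take mode sizes $n_1=n_N=\lfloor r/2\rfloor$ and $n_2=\dots=n_{N-1}=100N$. Consider any distribution of nested sketchings of size $m$, and any possibly randomized map that produces a tensor $\widehat{\mathcal T}$, of any rank, from the sketching and the sketch. Suppose that $\gamma\ge1$ and that, for every real $\mathcal T$,

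$$
\mathbb P\{\|\mathcal T-\widehat{\mathcal T}\|\le\gamma\operatorname{opt}_r(\mathcal T)\}\ge0.9 .
$$

Then

$$
\gamma\ge cN^{-5/2}\exp\Big(\frac{Nr}{1360\,m}\Big).
$$

*Proof.* Put $a=\lfloor r/2\rfloor$, $k=\lceil a/2\rceil$, $b=a-k+1$ and $n=100N$. Then $k\ge r/5$ and $b\ge r/4\ge a/2$. Let $D=a^2n^{N-2}$ be the number of entries of the tensor.

*Step 1: a random input.* Let $W\in\mathbb C^{a\times a}$ and $t_2,\dots,t_{N-1}\in\mathbb C^n$ have independent standard complex Gaussian entries. Put $t=t_2\otimes\dots\otimes t_{N-1}$ and $\mathcal S=W\otimes t$, where $W$ occupies modes $1$ and $N$. Let $\mathcal T=\mathcal S+\mathcal E$, where $\mathcal E$ has independent complex Gaussian entries of variance $\eta^2$. We fix $\eta$ in Step 3.

The real and imaginary parts of $\mathcal S$ have TT rank at most $2a\le r$. Apply the method to the real and imaginary parts of $\mathcal T$ with the same sketching, and combine the outputs. With probability at least $0.8$ we get $\|\mathcal T-\widehat{\mathcal T}\|\le\gamma\|\mathcal E\|$, and hence

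$$
\|\mathcal S-\widehat{\mathcal T}\|\le2\gamma\|\mathcal E\|. \tag{7.1}
$$

The estimates below hold for each fixed sketching and each fixed outcome of the randomness of the recovery map.

*Step 2: half of the directions are lost along the train.* Let $U_j$ and $U_j'$ be orthonormal bases of the ranges of $Y_j$ and $X_j$. Define

$$
\Lambda_j=U_j^T(I_a\otimes t_2\otimes\dots\otimes t_j),\qquad
\Lambda_j'=U_j'^T(t_j\otimes\dots\otimes t_{N-1}\otimes I_a),
$$

and put $h=\lfloor N/2\rfloor$. By nestedness, $U_j=(U_{j-1}\otimes I)O_j$, where $O_j$ has orthonormal columns. Thus

$$
\Lambda_h^T=U_1H_2\cdots H_h,\qquad H_j=(I\otimes t_j^T)O_j,\qquad \mathbb E\,H_j^*H_j=I .
$$

Let $V$ be an independent standard complex Gaussian matrix with $k$ columns. If a matrix $M$ of rank $k$ has $k$ columns and $Q$ is an orthonormal basis of its range, then $g(H_jM)=g(H_jQ)g(M)$. Matrices of smaller rank contribute zero. Applying Lemma 7.1 to $H_h,\dots,H_2$ in turn, after padding with zero rows, gives

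$$
\mathbb E\,g(\Lambda_h^TV)\le\theta^{h-1}\,\mathbb E\,g(V)\le\theta^{h-1}\sqrt m,\qquad \theta=1-\frac{r}{680\,m}.
$$

Restricting to the $k$ leading singular directions gives $g(\Lambda_h^TV)\ge\sigma_k(\Lambda_h)\,g(\Xi)$, where $\Xi$ is a standard complex Gaussian $k\times k$ matrix independent of $\Lambda_h$. The variable $|\det\Xi|^2$ is a product of Gamma variables of shapes $i=1,\dots,k$, whose logarithms have means at least $\log(i/2)$. Hence $\mathbb E\,g(\Xi)\ge(k!/2^k)^{1/(2k)}\ge\sqrt{k/6}$. We conclude that

$$
\mathbb E\,\sigma_k(\Lambda_h)\le\sqrt{6m/k}\;\theta^{h-1}. \tag{7.2}
$$

The same bound holds for $\Lambda_{h+1}'$. Let $F,F'\in\mathbb C^{a\times b}$ contain the last $b$ right singular vectors of $\Lambda_h$ and $\Lambda'_{h+1}$, respectively.

*Step 3: the sketch barely depends on these directions.* Let $P_j^L$ and $P_j^R$ be the projectors $U_jU_j^T$ and $U_j'U_j'^T$, extended by the identity on the other modes. Put $P_0^L=P_{N+1}^R=I$ and $P_N^L=0$. As in the formula for the tangent projector in [15], let

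$$
P=\sum_{j=1}^N(P_{j-1}^L-P_j^L)P_{j+1}^R .
$$

The summands are mutually orthogonal projectors, and the $j$th is dominated by $P_{j-1}^LP_{j+1}^R$. Downward induction on $j$, using $P_{j+1}^R\preceq P_{j+2}^R$, shows that the range of $P$ contains the range of each $P_{j-1}^LP_{j+1}^R$. The sketch is therefore a function of $P\mathcal T$.

Consider the linear map $\mathcal A(Z)=P\big((FZF'^T)\otimes t\big)$ on $\mathbb C^{b\times b}$. With $\Lambda_0=\Lambda_{N+1}'=I_a$ and $t_1=t_N=1$, its Frobenius norm satisfies

$$
\|\mathcal A\|^2\le\sum_{j=1}^N\|t_j\|^2\,\|\Lambda_{j-1}F\|^2\,\|\Lambda_{j+1}'F'\|^2 .
$$

For $j>h$, condition on $t_2,\dots,t_h$ and bound the last factor by $\|\Lambda_{j+1}'\|^2$. The three factors are then independent. The first and last have expectations at most $n$ and $m$. Writing $U_{j-1}=(U_h\otimes I)O$, where $O$ has at most $m$ orthonormal columns, the middle one has expectation

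$$
\|O^T(\Lambda_hF\otimes I)\|^2\le m\,\sigma_k(\Lambda_h)^2 .
$$

So the sum over $j>h$ has conditional expectation at most $Nnm^2\sigma_k(\Lambda_h)^2$. The sum over $j\le h$ is treated symmetrically.

Apply Markov's inequality to the two sums and to the two instances of (7.2). Since $m/r\le N$, with probability at least $0.8$,

$$
\frac{\|\mathcal A\|^2}{b^2}\le CN^2\Big(\frac mr\Big)^3\theta^{N-3}\le C'N^5e^{-Nr/(680m)}=:\frac{\eta^2}{2}. \tag{7.3}
$$

*Step 4: these directions cannot be estimated.* Given the vectors $t_j$, the matrix $Z=F^*W\overline{F'}$ is standard complex Gaussian and independent of $W-FZF'^T$. Condition on the $t_j$, on $W-FZF'^T$, and on $P\mathcal T$. Then $\widehat{\mathcal T}$ is fixed, while $Z$ is Gaussian with covariance $(I+\mathcal A^*\mathcal A/\eta^2)^{-1}$.

Under (7.3), this covariance has $l\ge b^2/2$ eigenvalues that are at least $1/2$. In these $l$ complex coordinates the density is at most $(2/\pi)^l$. Any ball of squared radius $\rho^2=b^2/120$ therefore has conditional probability at most

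$$
\frac{(2\rho^2)^l}{l!}\le\Big(\frac{2e\rho^2}{l}\Big)^l\le0.1 .
$$

Project $\mathcal S-\widehat{\mathcal T}$ onto the space of tensors $(FZF'^T)\otimes t$. It follows that, with conditional probability at least $0.9$,

$$
\|\mathcal S-\widehat{\mathcal T}\|^2\ge\|t\|^2b^2/120 .
$$

The variable $\|t\|^2/n^{N-2}$ has mean $1$ and variance $(1+1/n)^{N-2}-1\le0.011$, so it is at least $1/2$ with probability at least $0.95$. Also, $\|\mathcal E\|^2\le20\eta^2D$ with probability at least $0.95$. All failure probabilities, including that of (7.1), add up to at most $0.6$. On the remaining event,

$$
\frac{D}{960}\le\|\mathcal S-\widehat{\mathcal T}\|^2\le80\gamma^2\eta^2D .
$$

Hence $\gamma\ge c/\eta$, which is the claim. ∎

In particular, nested sketchings with $O(r)$ columns have a worst-case quasi-optimality constant that is exponential in the order of the tensor train. No change to the recovery phase can prevent this.

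## 8. Conclusions

One gradient at a Gaussian network determines a quasi-optimal TTN approximation. Bond dimension $r$ suffices for exact recovery. Order $Nr$ gives a constant linear in $N$ on trees of degree at most three, and order $N^2r/\epsilon^2$ gives the bound of the hierarchical SVD up to $1+\epsilon$ on every tree. For tensor trains with $r\ge2$ and $C(r+\log N)\le m\le Nr$, the best possible constant is $e^{\Theta(Nr/m)}$ up to powers of $N$. Thus a single Gaussian network has the optimal exponent, up to a constant factor, among all nested sketchings.

These results concern the information contained in a gradient. We have not optimized the constants or run experiments, and we do not claim that the algorithms are faster than TTNN.

Two questions are left open here. The first is whether the constant $O(\sqrt N)$ is attainable already at $m=O(Nr)$. The second is how the threshold depends on the shape of the tree, since our lower bound uses a long path.
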